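\documentclass[a4paper,11pt]{article}
\usepackage[scale=0.77]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathbf e}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Brownian Fragmentation of the Community Eigenvector\\ at a Critical Degree of the Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the adjacency matrix of the stochastic block model with two equal communities, a fixed signal strength $\lambda>1$, and average degree $d$ of order $\log N$. Let $h=(1+\lambda^2)\log(1+\lambda^2)-\lambda^2$. We prove that in the window $2hd=\log N+\log\log N+O(1)$ the informative eigenvector breaks into pieces of random sizes. The ranked squared overlaps of the eigenvectors with the community vector converge to $1-\lambda^{-2}$ times the Brownian fragmentation of Aldous and Pitman, at an explicit time. Above the window a single eigenvector carries the overlap $1-\lambda^{-2}$. The limit law comes from an exact identity for the spectral weights of one state coupled to randomly placed levels.
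\end{abstract}

\section{Introduction}

Spectral clustering looks for the communities of a network in the eigenvectors of its adjacency matrix $A$. Its standard test case is the stochastic block model (SBM). Take two communities of size $N/2$, with edge probability $(d+\lambda\sqrt d)/N$ inside a community and $(d-\lambda\sqrt d)/N$ between them. For a dense graph, $A/\sqrt d$ behaves like a spiked Wigner matrix and undergoes the BBP transition \cite{BBP,BN}. If $\lambda>1$, one eigenvalue lies near $\lambda+1/\lambda$, and its eigenvector has squared overlap $1-\lambda^{-2}$ with the community vector. Lee and Lee \cite{LL} established the eigenvalue transition for a dense generalized SBM and raised the question of sparse matrices.

A sparse graph has a second source of large eigenvalues. A vertex of degree about $(1+\lambda^2)d$, which we call a hub, also produces an eigenvalue near $\lambda+1/\lambda$. There are roughly $Ne^{-hd}$ hubs, with $h$ as in the abstract. Once $hd<\log N$ the informative eigenvalue is surrounded by theirs, and the question is what happens to its eigenvector. Each hub is coupled to that eigenvector with strength of order $N^{-1/2}$. This suggests that it changes when the number of hubs reaches about $\sqrt N$.

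\subsection*{Main contribution}

We find the joint law of the overlaps in this critical window, for the balanced model with fixed $\lambda>1$ (Theorem \ref{thm:main}). The total $1-\lambda^{-2}$ is divided among the eigenvectors in the same proportions as the mass of the Brownian continuum random tree is divided by Poisson cuts. The rate of the cuts is an explicit number $\theta_N$. As its limit runs from $0$ to $\infty$, the largest overlap runs from $1-\lambda^{-2}$ to $0$. The theorem also covers $\theta_N\to0$, which includes all degrees $d=O(\log N)$ above the window. We do not treat degrees below the window.

The proof has two independent parts. The first reduces the graph to one state coupled to a Poisson process of levels. This needs a local limit theorem for the eigenvalue of a hub at the scale $N^{-1/2}$, although the matrix entries are Bernoulli variables. It also needs the fact that the hubs do not yet mix with each other at this degree. The second part solves the reduced model (Theorem \ref{thm:poisson}). Its spectral weights depend on the couplings only through their first moment, a fact we derive from the Euler--Jacobi residue formula.

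\subsection*{Related works}

BBP transitions for sparse noise above the logarithmic scale are proved in \cite{HLY,DFW}; see also the norm bounds of \cite{BBK}. In the dense critical window, where $\lambda\to1$, the overlaps vanish in the limit, and their rescaled law is studied in \cite{BWZ}. That large degrees can hide the informative eigenvalue is explained in \cite{KMM}.

For Erd\H os--R\'enyi graphs with $d\asymp\log N$, the eigenvalues created by hubs were found in \cite{ADK1,TY}. The closest rigorous work is that of Alt, Ducatez and Knowles \cite{ADK2}, who prove localization of the top $N^\mu$ eigenvectors for $\mu<1/24$. We borrow from them the ideas of deleting all hubs and of proving anticoncentration recursively. Our use of the nonbacktracking matrix follows \cite{BBK,ADK1}. Tarzia \cite{Tar} predicted that the hub eigenvectors begin to mix when there are $N^{1/2+o(1)}$ of them. His estimate of their couplings contains the subpolynomial gain that we prove and use.

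One state coupled to many levels is a discrete form of the Friedrichs model \cite{Fr}. Stationary sums of random poles are studied in \cite{AW}, and our recentering argument is of the same kind. Sums of inverse Jacobians over the chambers of a hyperplane arrangement appear in \cite{AF}. The limit law is due to Aldous and Pitman \cite{AP}. We know of no earlier appearance of it as a law of eigenvector overlaps.

\subsection*{Organization of the paper}

Section \ref{sec:main} states the results and Section \ref{sec:ex} gives examples. Section \ref{sec:poisson} solves the reduced model, and Section \ref{sec:graph} reduces the graph to it. Section \ref{sec:conc} lists open questions. Appendices \ref{app:A} and \ref{app:B} prove the required estimates for the graph with its hubs deleted.

\section{Main Results}\label{sec:main}

\begin{defn}[Sparse stochastic block model]\label{def:sbm}
Let $N$ be even and let $\sigma\in\{\pm1\}^N$ have sum zero. Distinct vertices $x,y$ are joined independently with probability
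\[
p_{xy}=\frac{d+\lambda\sqrt d\,\sigma_x\sigma_y}{N}.
\]
We write $\mathcal G$ for the graph, $A$ for its adjacency matrix, $M=A/\sqrt d$ and $u=\sigma/\sqrt N$. Given an orthonormal eigenbasis $(\psi_k)$ of $M$, let $O_1\ge O_2\ge\cdots$ be the numbers $\langle u,\psi_k\rangle^2$ in decreasing order.
\end{defn}

Throughout, $Z,Z_1,Z_2,\dots$ are independent standard Gaussian variables.

\begin{defn}[Brownian fragmentation]
For $\theta>0$, let $\mathbf P(\theta)=(P_1(\theta),P_2(\theta),\dots)$ be the decreasing rearrangement of
\begin{equation}\label{eq:AP}
\frac{\theta^2}{\theta^2+Z_1^2+\dots+Z_{k-1}^2}-\frac{\theta^2}{\theta^2+Z_1^2+\dots+Z_k^2},\qquad k\ge1 .
\end{equation}
Set $\mathbf P(0)=(1,0,0,\dots)$.
\end{defn}

By \cite{AP}, $\mathbf P(\theta)$ is the sequence of masses of the Brownian continuum random tree cut at rate $\theta$. Equivalently, it consists of the points of a Poisson process with intensity $\theta(2\pi)^{-1/2}p^{-3/2}\dd p$, conditioned to have sum $1$, and \eqref{eq:AP} lists these points in size-biased order.

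For $\lambda>1$ put
\[
\alpha=1+\lambda^2,\qquad h=\alpha\log\alpha-\alpha+1,\qquad k_*=\alpha d+2+\lambda^{-2},
\]
and
\begin{equation}\label{eq:theta}
\theta_N=\sqrt N\,d\,\lambda^4\sqrt{\frac2{\lambda^2-1}}\;\E\big|Z+\sqrt{\lambda^4-1}\big|\,
\sum_{k\ge0}\frac{e^{-d}d^k}{k!}\exp\Big(-\frac{\lambda^4(k-k_*)^2}{2\alpha}\Big).
\end{equation}
Stirling's formula gives $\theta_N\asymp\sqrt{Nd}\,e^{-hd}$ as $d\to\infty$. Hence $\theta_N\asymp1$ exactly when $2hd=\log N+\log\log N+O(1)$.

\begin{thm}\label{thm:main}
Fix $\lambda>1$ in Definition \ref{def:sbm}. Suppose that $d\to\infty$, $d=O(\log N)$ and $\theta_N\to\theta\in[0,\infty)$. Then, for every fixed $j$ and every choice of eigenbasis,
\[
(O_1,\dots,O_j)\longrightarrow(1-\lambda^{-2})\,\big(P_1(\theta),\dots,P_j(\theta)\big)
\]
in distribution. If $\theta>0$, the corresponding $j$ eigenvalues of $M$ are $\lambda+\frac1\lambda+\frac1{\lambda d}+o_\P(\frac1d)$, and they differ from each other by $O_\P(N^{-1/2})$.
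\end{thm}

We next describe the reduced model. Let $F$ be a real meromorphic function with $F'>0$ between its real poles. The \emph{weights} of $F$ are the numbers $1/F'(s)$ at its real zeros $s$. For example, couple a state of energy $0$ with strengths $\zeta_i$ to levels $t_1,\dots,t_n$. The eigenvalues of the resulting matrix are the zeros of $F(s)=s+\sum_i\zeta_i^2/(t_i-s)$, and the weights are the squared overlaps of the eigenvectors with that state.

\begin{thm}\label{thm:poisson}
Let $\nu$ be a finite measure on $(0,\infty)$ with a finite second moment. Let $\{(t_i,\zeta_i)\}$ be a Poisson process with intensity $\dd t\,\nu(\dd\zeta)$ on $\R\times(0,\infty)$, and set
\begin{equation}\label{eq:F}
F(s)=s+\lim_{K\to\infty}\sum_{|t_i|\le K}\frac{\zeta_i^2}{t_i-s}.
\end{equation}
Then the ranked weights of $F$ have the law of $\mathbf P(\theta)$ with $\theta=\sqrt{2\pi}\int\zeta\,\nu(\dd\zeta)$.
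\end{thm}

\section{Examples}\label{sec:ex}

\subsection{A single level}

For one level the two weights are $p$ and $1-p$, where $2p-1=t/\sqrt{t^2+4\zeta^2}$. Thus
\[
\dd t=\tfrac12\,\zeta\,\big(p(1-p)\big)^{-3/2}\dd p .
\]
A piece of weight $w$ is coupled to a further level with strength proportional to $\sqrt w$. These are the splitting law and the splitting rate of the Brownian fragmentation. They would explain Theorem \ref{thm:poisson} if the levels acted one at a time on well-separated pieces. In fact the levels act together, and the theorem says that the answer is the same.

\subsection{Statistics of the overlaps}

A size-biased piece of $\mathbf P(\theta)$ has the law of $Z^2/(Z^2+\theta^2)$. Under the assumptions of Theorem \ref{thm:main} we therefore get
\[
\E\sum_kO_k^2\to(1-\lambda^{-2})^2\Big(1-\theta e^{\theta^2/2}\int_\theta^\infty e^{-t^2/2}\dd t\Big).
\]
The last factor decreases from $1$ to $0$ as $\theta$ increases. At most one piece exceeds $1/2$, so for $\theta>0$ and $1/2\le p<1$,
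\[
\P\big(O_1>(1-\lambda^{-2})p\big)\to\frac\theta{\sqrt{2\pi}}\int_p^1\big(t(1-t)\big)^{-3/2}\exp\Big(-\frac{\theta^2t}{2(1-t)}\Big)\dd t .
\]
For $\lambda=\sqrt2$ we have $h=3\log3-2$, and the window is at $d\approx0.386\log N$.

\section{Proof of Theorem \ref{thm:poisson}}\label{sec:poisson}

We shall use the following \emph{continuity principle}. Suppose the weights of $F$ sum to $1$ and those of each $F_n$ sum to at most $1$. Suppose also that near every zero of $F$ the functions $F_n$ are eventually analytic and converge uniformly to $F$. By Hurwitz's theorem, the ranked weights then converge in $\ell^1$.

\subsection{An exact identity}

\begin{prop}\label{prop:id}
Fix $\zeta_1,\dots,\zeta_n>0$. For $t\in\R^n$ with distinct coordinates let $F_t(s)=s+\sum_i\zeta_i^2/(t_i-s)$. For every measurable $\Psi\ge0$ on the simplex $\{P_j>0,\ P_0+\dots+P_n=1\}$,
\[
\int_{\R^n}\sum\Psi(P_0,\dots,P_n)\,\dd t=n!\prod_{i=1}^n\zeta_i\int\Psi(P)\prod_{j=0}^nP_j^{-3/2}\,\dd P_1\cdots\dd P_n ,
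\]
where the sum runs over the $(n+1)!$ labelings of the weights of $F_t$.
\end{prop}

We use the Euler--Jacobi theorem \cite[Chapter 5, \S2]{GH}. Let $f_1,\dots,f_m$ be polynomials on $\C^m$ whose leading forms have no common nonzero root, and whose common roots are simple. Let $J$ be their Jacobian. Then the sum of $g/J$ over the common roots vanishes for every polynomial $g$ of degree less than $\sum_i(\deg f_i-1)$.

\begin{proof}
Let $s_0,\dots,s_n$ be the zeros of $F_t$, and put $p(s)=\prod_j(s-s_j)$ and $q(s)=\prod_i(s-t_i)$. Then
\[
\frac1{F_t(s)}=\frac{q(s)}{p(s)}=\sum_j\frac{P_j}{s-s_j}=\sum_{k\ge0}\frac{\mu_k(t)}{s^{k+1}},
\]
where $\mu_1=0$ and, for $k\ge2$, $\mu_k$ is a polynomial in $t$ of degree at most $k-2$. Hence
\begin{equation}\label{eq:sys}
\sum_jP_js_j^k-\mu_k(t)=0\quad(1\le k\le n+1),\qquad q(s)-\sum_jP_j\prod_{l\ne j}(s-s_l)\equiv0 .
\end{equation}
Fix $P$ in the simplex. Taking coefficients in the last identity, we regard \eqref{eq:sys} as $2n+1$ equations for $(s_j),(t_i)$, of degrees $1,\dots,n+1$ and $1,\dots,n$. The leading forms are obtained by deleting the $\mu_k$. They have no common nonzero root: since $P_j>0$, the first $n+1$ forms force all $s_j=0$ by a Vandermonde argument, and then all $t_i=0$. Their Jacobian is
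\[
J_0=\pm(n+1)!\prod_jP_j\;\mathcal V(s)\mathcal V(t),
\]
where $\mathcal V$ is the Vandermonde product.

There are $(n+1)!\,n!$ chambers of $\R^{2n+1}$ in which the $s_j$ and $t_i$ alternate. On each of them the function
\[
\frac12\sum_jP_js_j^2-\sum_{i,j}P_j\zeta_i^2\log|s_j-t_i|
\]
tends to $+\infty$ at the boundary and at infinity, so it has a minimum. At the minimum, $F_t(s_j)=0$ and $\sum_jP_j/(t_i-s_j)=0$. The second condition gives $\sum_jP_j/(s-s_j)=q/p$, so the $P_j$ are the weights of $F_t$. Thus each chamber contains a solution of \eqref{eq:sys}. The number of chambers equals the B\'ezout number. There are therefore no other solutions, and all solutions are simple.

Let $J$ be the Jacobian of \eqref{eq:sys}. The Euler--Jacobi theorem with $g=J_0-J$ yields
\begin{equation}\label{eq:EJ}
\sum_{\text{solutions}}J_0/J=(n+1)!\,n! .
\end{equation}
In a given chamber, $J_0/J$ is nonzero and continuous in $(P,\zeta)$. It is also invariant under relabeling. So all terms in \eqref{eq:EJ} have the same sign, and they are positive.

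Next we differentiate \eqref{eq:sys} in $(s_0,\dots,s_n,P_1,\dots,P_n)$ at fixed $t$. The map from these variables to the coefficients of $p$ and of $q_P=\sum_jP_j\prod_{l\ne j}(s-s_l)$ has Jacobian $\pm\mathcal V(s)^2$. For fixed $q_P$, the first $n+1$ moments are triangular functions of the coefficients of $p$, with diagonal entries $-1$. This Jacobian of \eqref{eq:sys} is therefore $\pm\mathcal V(s)^2$, and implicit differentiation gives $|\det\partial t/\partial P|=\mathcal V(s)^2/|J|$.

Finally, $P_j=q(s_j)/p'(s_j)$ and $\zeta_i^2=-p(t_i)/q'(t_i)$, so
\[
\mathcal V(s)^2\prod_jP_j=\prod_{i,j}|s_j-t_i|=\mathcal V(t)^2\prod_i\zeta_i^2 .
\]
It follows that
\[
\Big|\det\frac{\partial t}{\partial P}\Big|=\frac1{(n+1)!}\,\frac{J_0}J\,\prod_i\zeta_i\prod_jP_j^{-3/2}.
\]
Summing over the chambers and using \eqref{eq:EJ} proves the claim.
\end{proof}

\subsection{Centering at a zero}

For a configuration $\omega=\{(t_i,\zeta_i)\}$ with $S(\omega):=\sum_i\zeta_i^2/t_i^2<\infty$, set
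\[
F^0_\omega(s)=s+\sum_i\frac{\zeta_i^2\,s}{t_i(t_i-s)} .
\]
The weight of its zero at the origin is $P_0=1/(1+S(\omega))$.

The limit in \eqref{eq:F} exists at $s=0$ by the three-series theorem, and $F-F(0)=F^0_\omega$. Shifting the cutoff by a fixed amount does not change the limit, so $F(s)-s$ is stationary. Let $\omega-s$ denote the translated configuration. For $\chi,\Psi\ge0$, a change of variables gives
\[
\int\chi(a)\,\E\sum_{F(s)=a}\frac{\Psi(\omega-s)}{F'(s)}\,\dd a=\int\E\big[\chi(F(s))\Psi(\omega-s)\big]\dd s=\E\Psi(\omega)\int\chi .
\]
By stationarity the expectation on the left does not depend on $a$, so it equals $\E\Psi(\omega)$. The weights sum to at most $1$, as they do for finite sums. Taking $\Psi=1$ shows that they sum to $1$. If $F(s)=0$, then $F(s+\cdot)=F^0_{\omega-s}$. Hence the ranked weights of $F$ and of $F^0_\omega$ have the same law, and it suffices to study $F^0_\omega$.

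For $n$ levels, choosing a zero $s_j$ of $F_t$ and translating it to the origin is a bijection from pairs $(t,j)$ to $\R^n$, up to null sets. Its Jacobian is $1-\sum_i\partial s_j/\partial t_i=P_j$. So Proposition \ref{prop:id} gives, for the weights of $F^0_\omega$ and for $\Psi$ symmetric in $P_1,\dots,P_n$,
\begin{equation}\label{eq:palm}
\int_{\R^n}\Psi(P)\,\dd t=\prod_i\zeta_i\int\Psi(P)\,P_0^{-1/2}\prod_{j=1}^nP_j^{-3/2}\dd P_j .
\end{equation}

\subsection{From Lebesgue measure to the Poisson process}

It is enough to treat nonzero $\nu$ with compact support in $(0,\infty)$. The general case follows by restricting the couplings to increasing compact sets and applying the continuity principle. Put $\kappa=\int\zeta\,\dd\nu=\theta/\sqrt{2\pi}$.

For a finite configuration let $U(\omega)=\sum_{j=0}^n1/P_j$. Let $Q_\epsilon$ be the probability measure with density proportional to $e^{-\epsilon U}$ with respect to $\sum_n\frac1{n!}\prod_{i\le n}\dd t_i\,\nu(\dd\zeta_i)$. We compute its limit as $\epsilon\to0$ in two ways.

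\emph{The weights.} By \eqref{eq:palm}, the law of $\{P_1,\dots,P_n\}$ under $Q_\epsilon$ is that of a Poisson process with intensity $\kappa p^{-3/2}e^{-\epsilon/p}\dd p$, reweighted by
\[
P_0^{-1/2}e^{-\epsilon/P_0}\mathbf 1(P_0>0),\qquad P_0=1-\sum_{j\ge1}P_j .
\]
Before reweighting and given $n\ge1$, the sum of the points is a one-sided $1/2$-stable variable. Its density at $s$ is at most $C/s$, so the reweighting factor is uniformly integrable. In the limit we obtain the Poisson process with intensity $\kappa p^{-3/2}\dd p$, reweighted by $P_0^{-1/2}\mathbf 1(P_0>0)$. By the Mecke formula, this is the process conditioned to have sum $1$, with a size-biased point $P_0$ removed. Therefore
\begin{equation}\label{eq:Qlim}
\text{the ranked weights converge to }\mathbf P(\theta),\qquad S(\omega)\to\theta^2/Z^2
\end{equation}
in distribution. The same description gives $n=O_\P(\epsilon^{-1/2})$ and $U=O_\P(\epsilon^{-3/2})$.

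\emph{The levels.} Write $F^0_\omega(s)=\zeta_i^2/(t_i-s)+A_i+B_i(s-t_i)+\cdots$ near $t_i$. Here $B_i=1+\sum_{k\ne i}\zeta_k^2/(t_k-t_i)^2$. Summing the residues of $(F^0_\omega{}')^2/F^0_\omega$ gives
\begin{equation}\label{eq:U}
U=1+\sum_i\big(A_i^2/\zeta_i^2+3B_i\big).
\end{equation}
In particular $\sum_iA_i^2=O_\P(\epsilon^{-3/2})$. In the coordinates of Proposition \ref{prop:id}, a common translation of the $t_i$ adds the same number to every $A_i$ and fixes every $B_i$. So, given the couplings, $\sum_iA_i/\zeta_i^2$ is a centered Gaussian with variance $\sum_i\zeta_i^{-2}/(2\epsilon)$. It is therefore $O_\P(\epsilon^{-3/4})$.

Since $S(\omega)$ is tight, so is the number of levels in a bounded interval. Pass to a subsequence along which $(\omega,S(\omega))$ converges in law. Choose $K$ so that the limit has almost surely no level at $\pm K$. Form $\omega'$ by replacing the part of $\omega$ in $[-K,K]$ by an independent Poisson process with intensity $\dd t\,\dd\nu$.

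We compare \eqref{eq:U} for $\omega$ and $\omega'$. The terms of the deleted levels are nonnegative, and those of the new levels are $O_\P(1)$. For the levels outside $[-K,K]$, the number $A_i$ changes by $b+O_\P(1)/|t_i|$ and $B_i$ changes by $O_\P(1)/t_i^2$. These bounds are uniform in $i$, and $b=O_\P(1)$ does not depend on $i$. The estimates above and the Cauchy--Schwarz inequality now give
\[
\epsilon U(\omega')\le\epsilon U(\omega)+O_\P(\epsilon^{1/4}).
\]
Let $f$ be the conditional density of the inner configuration under $Q_\epsilon$, given the outer one, with respect to the Poisson law. We have shown that $f(\omega')\ge(1-o_\P(1))f(\omega)$. Since $f(\omega')$ has conditional mean $1$, this implies $f(\omega)\le1+o_\P(1)$. The total variation distance $\E_{Q_\epsilon}(1-1/f)_+$ therefore tends to zero. So the limiting configuration is Poisson.

The limit of $(\omega,S(\omega))$ has the form $(\omega,S(\omega)+b')$ with $b'\ge0$. For the Poisson process, the terms $\zeta_i^2/t_i^2$ have intensity $\kappa p^{-3/2}\dd p$, so $S(\omega)$ has the law of $\theta^2/Z^2$. Comparing with \eqref{eq:Qlim} shows that $b'=0$. Hence $F^0_\omega$ converges locally uniformly away from the limiting poles. The continuity principle and \eqref{eq:Qlim} finish the proof of Theorem \ref{thm:poisson}. \qed

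\section{Proof of Theorem \ref{thm:main}}\label{sec:graph}

The assumptions imply $d\asymp\log N$. Constants $c,C>0$ may change from line to line, and ``whp'' means with probability $1-o(1)$. Let $D_x$ be the degree of $x$, let $\ee=(1,\dots,1)/\sqrt N$, and put
\[
E_*=\lambda+\lambda^{-1},\quad q_*=\sqrt{1-\lambda^{-2}},\quad c_*=\frac{2\lambda^2}{\lambda^2-1},\quad \delta=d^{-1/10},\quad r=\lfloor d^{0.97}\rfloor .
\]
We use repeatedly that $(Cd)^r=N^{o(1)}$ and $d^Ce^{C\delta d-cr}\to0$.

Define $\ell>1$ by $\ell+\ell^{-1}=E_*-4\delta$, and let $L=\lfloor(1+\ell^2)d\rfloor=\alpha d-O(\delta d)$. The set of \emph{hubs} is $W=\{x:D_x>L\}$. Chernoff's and Markov's inequalities show that whp
\begin{equation}\label{eq:hubs}
\max_xD_x\le Cd,\qquad \#\{x:D_x\ge L-1\}\le\sqrt N\,e^{C\delta d},
\end{equation}
and that the edges inside $W$ form a matching of size at most $N^{o(1)}$.

\subsection{The graph without its hubs}

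Let $\mathcal G_0$ and $M_0$ be the restrictions of $\mathcal G$ and $M$ to $W^c$. Let $z_0$ be the second largest eigenvalue of $M_0$, with unit eigenvector $v$ such that $\langle u,v\rangle\ge0$. Put $\varphi=\sqrt Nv$. Let $R(z)$ be the resolvent $(M_0-z)^{-1}$ with the term of $v$ omitted. We extend $v$ and $R$ by zero on $W$.

Call two vertices \emph{near} if their distance in $\mathcal G_0$ is at most $r$. Set $\rho_{yy'}=0$ for near vertices, and $\rho_{yy'}=\sup_{|z-z_0|\le\delta/4}|R(z)_{yy'}|$ otherwise. The following proposition is proved in the appendices.

\begin{prop}\label{prop:env}
The following statements hold whp, or in probability where they assert a limit or uniform integrability. In {\rm(d)} and {\rm(e)} they are uniform in real $z$ with $|z-z_0|\le N^{-1/4}$, and $g_y=R(z)_{yy}$.
\begin{enumerate}[label={\rm(\alph*)}]
\item We have $z_0=E_*+1/(\lambda d)+o(1/d)$, and no other eigenvalue of $M_0$ is within $\delta/2$ of $z_0$. Also $\langle u,v\rangle\to q_*$ and $\langle\ee,v\rangle=o(d^{-1/2})$. The spectral measure of $M$ at $u$ converges weakly to a probability measure whose only atom is at $E_*$, with mass $q_*^2$.
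\item Under the uniform measure on vertices, $\varphi^2$ is uniformly integrable. Moreover $\varphi=\varphi^{\rm b}+\varphi^{\rm s}$, where $\max_y|\varphi^{\rm b}_y|\le(Cd)^r$ and $N^{-1}\|\varphi^{\rm s}\|^2\le e^{-cr}$.
\item We have $\sum_{y,y'}\rho_{yy'}^2\le Ne^{-cr}$ and $\max_y\sum_{y'}\rho_{yy'}^2\le C\delta^{-2}$.
\item All $|g_y|$ are at most $C/\delta$, and all but $e^{-cd}N$ of them are at most $C$. The average of $(R(z)^2)_{yy}$ tends to $1/(\lambda^2-1)$. Let $\bar g=-\lambda^{-1}+\lambda^{-3}/d$. On each community, $g$ has mean $\bar g+o(1/d)$, variance $(\lambda^{-6}+o(1))/d$, fourth central moment $O(d^{-2})$, and covariance $O(1/d)$ with $\varphi$.
\item Let $\pi$ be within total variation distance $C\delta$ of a mixture of the uniform measures on the two communities. Then $\hat\pi(t)=\sum_y\pi_ye^{\ii tg_y}$ satisfies
\[
|\hat\pi(t)|\le e^{-c\min(t^2,\sqrt d)/d}\quad(|t|\le\sqrt N),\qquad|\hat\pi(t)|\le C\delta\quad(d^{1.1}\le|t|\le\sqrt N).
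\]
\end{enumerate}
\end{prop}

By (e), $\int_0^{\sqrt N}|\hat\pi|^k\le C$ for $k\ge d/3$. For independent $y_1,\dots,y_k$ with law $\pi$, Esseen's concentration inequality then gives
\begin{equation}\label{eq:ball}
\sup_{a\in\R}\P\Big(\Big|\frac1d\sum_ig_{y_i}-a\Big|\le\tau\Big)\le Cd\tau\qquad(\tau\ge N^{-1/2}).
\end{equation}

\subsection{The neighbors of a hub}

From now on we condition on $W$, on $\mathcal G_0$ and on the edges inside $W$. The ratio $|W|/(N\P(\mathrm{Poi}(d)>L))$ is tight. If $\theta>0$, it tends to $1$ by the second moment method. By passing to subsequences and using Skorokhod's representation, we may treat the conditioning as a deterministic sequence with these properties and those above.

The remaining edges join $W$ to $W^c$. They are independent Bernoulli variables conditioned on $D_x>L$ for $x\in W$ and on $D_y\le L$ for $y\notin W$. The second condition forbids edges to vertices of degree $L$ in $\mathcal G_0$, and this restriction preserves independence between hubs. Any other violation requires two hub edges at a vertex of degree $L-1$ in $\mathcal G_0$, or three hub edges at some vertex. By \eqref{eq:hubs} this has probability at most $N^{-1/2+o(1)}$.

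Up to an error $o(1)$ in total variation, we may thus assume the following. Each hub $x$ independently receives a list of $k_x\le Cd$ neighbors in $W^c$. Given $k_x$, the entries $y_{x,i}$ of the list are independent. Their law $\pi_x$ is proportional to $p_{xy}/(1-p_{xy})$ on the permitted vertices. Let $W^\circ$ be the set of hubs with no neighbor in $W$. For $x\in W^\circ$, the law of $k_x$ is within a factor $1+o(1)$ of the Poisson law conditioned to exceed $L$. Define
\[
\Delta_x(z)=z+\frac1d\sum_iR(z)_{y_{x,i}y_{x,i}},\qquad X_x=\frac1{\sqrt d}\sum_i\varphi_{y_{x,i}} .
\]
In this subsection $z$ is real with $|z-z_0|\le N^{-1/4}$, and $\wt\Delta_x=|\Delta_x|+N^{-1/2}$. By \eqref{eq:ball}, even after conditioning on four entries of the list,
\begin{equation}\label{eq:inv}
\E\,\wt\Delta_x^{-1}\le d^C,\qquad\E\,\wt\Delta_x^{-2}\le d^C\sqrt N .
\end{equation}

Let $\beta_0=2\lambda\log(4\alpha)$, and let $\pi_x^\beta$ be proportional to $e^{-\beta g}\pi_x$. Write $\wt\E_k$ for the largest expectation over lists of $k$ independent entries with law $\pi_x^\beta$, where $x$ is in either community and $\beta\in\{0,\beta_0\}$.

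\begin{lem}\label{lem:hub}
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $\Psi\ge0$ depend only on $k_x$ and on one half of the list. For $N^{-1/2}\le\tau\le1/d$,
\[
\sum_{x\in W^\circ}\E\big[\Psi;|\Delta_x|\le\tau\big]\le C\sqrt N\,\tau\sum_{L<k\le Cd}2^{-|k-k_*|}\,\wt\E_k\Psi .
\]
Under the laws defining $\wt\E_k$, the square of either half of $X_x$ is uniformly integrable.
\item Let $X_*=\sqrt\alpha\,(Z+\sqrt{\lambda^4-1})$, and define $\mathfrak f$ by $\theta=\sqrt{2\pi c_*}\,\mathfrak f\,\E|X_*|$. The sum over $x\in W^\circ$ of the laws of $(\sqrt N\Delta_x,|X_x|)$ converges to $\mathfrak f\,\dd t\otimes\mathrm{Law}(|X_*|)$, weakly on $[-K,K]\times\R$ for every $K$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $k_x=k$, put $Y=\sum_i(g_{y_{x,i}}-\bar g)$. The values of $z_0$ and $\bar g$ give $dz+k_*\bar g=o(1)$, so
\begin{equation}\label{eq:Y}
d\Delta_x=Y+|\bar g|(k_*-k)+o(1),
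\end{equation}
with a nonrandom error.

(i) Take $\beta=\beta_0$ for $k\le k_*$ and $\beta=0$ otherwise. On the event $|\Delta_x|\le1/d$ we have $1\le Ce^{-\beta Y-\beta|\bar g|(k_*-k)}$. By Proposition \ref{prop:env}(d), $\E e^{-\beta Y}\le C$, and the density of $\pi_x^\beta$ with respect to $\pi_x$ is $1+O(d^{-1/2})$ in $L^2$. Change the law of the entries to $\pi_x^\beta$ and apply \eqref{eq:ball} to the half on which $\Psi$ does not depend. This gives the bound $Cd\tau e^{-\beta|\bar g|(k_*-k)}\wt\E_k\Psi$.

The expected number of hubs with $k_x=\lfloor k_*\rfloor$ is $O(\sqrt N/d)$, because $\theta_N$ is bounded. The Poisson probabilities grow by a factor at most $2\alpha$ with each step below $k_*$. They fall by a factor at least $2$ with each step above. Summing over $k$ proves the inequality.

The density of $\pi_x^\beta$ with respect to the uniform measure is bounded, except on $e^{-cd}N$ vertices where it is at most $e^{C/\delta}$. By (b), $\varphi^2$ remains uniformly integrable under $\pi_x^\beta$. Its mean $\E\varphi$ is $O(d^{-1/2})$ by (a). Splitting $\varphi$ into a bounded part and a part small in $L^2$ proves the last assertion of (i).

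(ii) By (i) it suffices to treat $k=k_*+O(1)$. By (a), (b), (d) and Lindeberg's theorem, $(Y,\sigma_xX_x)$ converges to a pair of independent Gaussians. The first is centered with variance $\alpha\lambda^{-6}$. The second has mean $\alpha\lambda q_*$ and variance $\alpha$, so it is distributed as $X_*$.

Fix $w\in\R$. Apply the inequality $1-\cos a\le2(1-\cos(a+b))+2(1-\cos b)$ to symmetrized summands and use (e). This gives
\[
|\E e^{\ii tY+\ii wX_x}|\le C_we^{-c\min(t^2,\sqrt d)}\qquad(|t|\le d^{1.1}).
\]
For $d^{1.1}\le|t|\le\sqrt N$ the left side is at most $(C_w\delta)^k$, which is smaller than every power of $N$. Let $\chi$ be integrable with compactly supported Fourier transform. Fourier inversion, dominated convergence and \eqref{eq:Y} yield
\[
\frac{\sqrt N}d\,\E\big[\chi(\sqrt N\Delta_x)e^{\ii w\sigma_xX_x}\,\big|\,k_x=k\big]
=\frac{\lambda^3}{\sqrt{2\pi\alpha}}\,e^{-\lambda^4(k-k_*)^2/(2\alpha)}\,\E e^{\ii wX_*}\int\chi+o(1).
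\]
As in the usual local limit theorem, these test functions determine the stated convergence. Summing over $x$ and $k$ and comparing with \eqref{eq:theta} proves (ii).
\end{proof}

We now fix the center of the spectral window. Let $\Theta$ be odd and continuous, with $\Theta(t)=t$ on $[-1,1]$ and $\Theta(t)=0$ for $|t|\ge2$. By \eqref{eq:inv} and \eqref{eq:hubs}, the continuous function
\[
\mathfrak m(z)=\sum_{x\in W^\circ}\E\,\Theta\Big(\frac{X_x^2}{\sqrt N\Delta_x(z)}\Big)
\]
is at most $N^{o(1)}$ in absolute value for $|z-z_0|\le N^{-1/4}$. So there is a $z_1$ in this interval with $\sqrt N(z_1-z_0)=\mathfrak m(z_1)$. It does not depend on the lists. From now on, $\Delta_x$ and $\wt\Delta_x$ without an argument are evaluated at $z_1$.

\subsection{Removing the interaction between hubs}

Let $B$ be the block of $M$ from $W$ to $W^c$, and let $\xi=B^Tv$, so that $\xi_x=X_x/\sqrt N$. The Schur complement formula gives
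\[
\langle v,(M-z)^{-1}v\rangle=-\frac1{F_N(z)},\qquad F_N(z)=z-z_0-\xi^T\mathcal T(z)^{-1}\xi,
\]
where $\mathcal T(z)=z-M_{WW}+B^TR(z)B$. A zero of $F_N$ at which $\mathcal T$ is invertible is a simple eigenvalue of $M$. Its weight is the squared overlap of the eigenvector with $v$.

\begin{lem}\label{lem:red}
Fix $K$. Whp the following holds for all complex $z$ with $|z-z_1|\le KN^{-1/2}$ and $\min_{x\in W^\circ}|\Delta_x(z)|\ge N^{-1/2}/K$. The matrix $\mathcal T(z)$ is invertible, and
\[
\xi^T\mathcal T(z)^{-1}\xi=\sum_{x\in W^\circ}\frac{\xi_x^2}{\Delta_x(z)}+o(N^{-1/2}).
\]
\end{lem}

\begin{proof}
A \emph{link} is an edge inside $W$, or a pair of list entries whose vertices are near. Given one entry, another is near it with probability at most $N^{-1+o(1)}$. Since $|W|\le N^{1/2+o(1)}$, the expected number of links is at most $N^{o(1)}$. For the same reason, whp no hub is linked to itself or belongs to two links. Let $W_1\supset W\setminus W^\circ$ be the set of linked hubs.

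Write $\mathcal T=\mathcal D+V$, where $\mathcal D$ contains the diagonal terms $\Delta_x(z)$ and the contributions of the links. Then $\mathcal D$ is diagonal outside $W_1$, and has a $2\times2$ block for each link. The remainder satisfies
\[
|V_{xx'}(z)|^2\le C\sum_{i,j}\rho^2_{y_{x,i}y_{x',j}}=:\Gamma_{xx'}.
\]

Consider a linked pair $x,x'$, and condition on the entries that form the link. This fixes its contribution $b$ to $\mathcal D(z_1)$. By \eqref{eq:ball}, each of $|\Delta_x|$, $|\Delta_{x'}|$ and $|\Delta_{x'}-b^2/\Delta_x|$ is less than $N^{-1/20}$ with probability at most $CdN^{-1/20}$. Whp this happens for no link. The entries of $\mathcal D$ and their derivatives are at most $d^C$. So every block has an inverse of norm at most $N^{1/9}$, for all $z$ under consideration.

Let $\varpi$ be diagonal, with $\varpi_x=\wt\Delta_x$ outside $W_1$ and $\varpi_x=N^{-1/9}$ on $W_1$. The assumptions on $z$ imply $\|\varpi^{1/2}\mathcal D(z)^{-1}\varpi^{1/2}\|\le d^C$. By \eqref{eq:inv} and Proposition \ref{prop:env}(c),
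\[
\E\sum_{x,x'}\frac{\Gamma_{xx'}}{\wt\Delta_x\wt\Delta_{x'}}\le d^C\big(|W|^2+|W|\sqrt N\big)\frac{e^{-cr}}N\le e^{-c'r},
\qquad
\E\sum_x\frac{\xi_x^2}{\wt\Delta_x}\le\frac{e^{C\delta d}}{\sqrt N}.
\]
For the linked hubs we have
\[
\E\sum_{x\in W_1}\sum_{x'}\frac{\Gamma_{xx'}}{\wt\Delta_{x'}}\le N^{-1/2+o(1)},\qquad\E\sum_{x\in W_1}\xi_x^2\le N^{-1+o(1)}.
\]
To see the first bound, replace $\mathbf 1(x\in W_1)$ by a sum over links. If the pair of entries in the link is also the pair in $\rho^2$, the term vanishes. Otherwise the two pairs can be integrated one after the other. Each gives $N^{-1+o(1)}$, by the row bound in (c), and there are at most $|W|^3d^C$ terms. Edges inside $W$ contribute at most $N^{o(1)}|W|/N$. The second bound follows in the same way from $\xi_x^2\le C\sum_iv_{y_{x,i}}^2$.

By Markov's inequality and the Hilbert--Schmidt bound, whp
\[
\|\varpi^{-1/2}V\varpi^{-1/2}\|\le e^{-cr},\qquad\|\varpi^{-1/2}\xi\|^2\le N^{-1/2}e^{C\delta d}.
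\]
A Neumann series shows that $\mathcal T$ is invertible and that $\xi^T(\mathcal T^{-1}-\mathcal D^{-1})\xi=o(N^{-1/2})$. Finally, $W_1$ contributes $O(N^{-3/4})$ both to $\xi^T\mathcal D^{-1}\xi$ and to the sum in the statement.
\end{proof}

\subsection{Passing to the limit}

Put $\tau_x=\sqrt N\Delta_x$. All sums below run over $W^\circ$. The hubs are independent, and each has $|\tau_x|\le K$ with probability $o(1)$. By Lemma \ref{lem:hub}(ii), the points $(\tau_x,|X_x|)$ converge to a Poisson process with intensity $\mathfrak f\,\dd t\otimes\mathrm{Law}(|X_*|)$. We need three further estimates:
\begin{gather}
\lim_{K\to\infty}\limsup_{N\to\infty}\sum_x\E\big[\min(1,X_x^4/\tau_x^2);|\tau_x|>K\big]=0,\label{eq:T1}\\
\sum_x\E\big[X_x^2/\tau_x^2;|\tau_x|>K\big]\le C/K+N^{-1/3}\qquad(K\ge1),\label{eq:T2}\\
\max\big\{|\Delta_x'(z_1)-c_*|:|\tau_x|\le d^2\big\}\to0\quad\text{in probability}.\label{eq:T3}
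\end{gather}

For $|\tau_x|\le\sqrt N/d$, split $X_x$ into halves and apply Lemma \ref{lem:hub}(i) on dyadic ranges of $|\tau_x|$. This gives $C/K$ in \eqref{eq:T2}. In \eqref{eq:T1} it gives $C\E[\Xi^2\min(1,\Xi^2/K)]$, for variables $\Xi$ with uniformly integrable squares.

The range $|\tau_x|>\sqrt N/d$ contributes at most $d^C|W|/N$ to \eqref{eq:T2}. For \eqref{eq:T1}, split $\varphi$ as in Proposition \ref{prop:env}(b). The bounded part contributes at most $|W|N^{-1+o(1)}$. Since $\min(1,t^2)\le|t|$, the small part contributes at most $d^C|W|N^{-1/2}e^{-cr}$. Both tend to zero.

For \eqref{eq:T3}, note that $\Delta_x'=1+d^{-1}\sum_i(R^2)_{y_{x,i}y_{x,i}}$, with summands at most $C\delta^{-2}$, and that $c_*=1+\alpha/(\lambda^2-1)$. Apply Lemma \ref{lem:hub}(i) to the event that $|k_x-k_*|>\sqrt d$, or that the average of $(R^2)_{yy}$ over a half list differs from its uniform average by more than $d^{-1/20}$. By Hoeffding's inequality, the expected number of such hubs with $|\tau_x|\le d^2$ is at most $d^Ce^{-c\sqrt d}$.

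Now consider
\[
\wt F_N(s)=s+\mathfrak m(z_1)-\sum_x\frac{X_x^2}{\sqrt N\Delta_x(z_1+s/\sqrt N)}
\]
for $s$ in a bounded set. We let $N\to\infty$ and then $K\to\infty$.
\begin{itemize}
\item For $|\tau_x|\le K$, the denominator is $\tau_x+c_*s+o(1)$ by \eqref{eq:T3}. The corresponding part of $\mathfrak m(z_1)$ tends to zero, because the limiting intensity is symmetric and $\Theta$ is odd.
\item For $|\tau_x|>K$, we may set $s=0$ at a cost $O_\P(1/K)$. Indeed, use \eqref{eq:T2} and \eqref{eq:T3} for $|\tau_x|\le d^2$. Beyond that, use \eqref{eq:T2} with $K=d^2$ and the bound $|\Delta_x'|\le d$.
\item By \eqref{eq:T1}, with probability tending to one every term with $|\tau_x|>K$ equals $\Theta(X_x^2/\tau_x)$. The variance of the sum of these truncated terms tends to zero. Its mean is cancelled by the rest of $\mathfrak m(z_1)$.
\end{itemize}
Thus $\wt F_N$ converges in law, locally uniformly away from the poles, to the function \eqref{eq:F} with levels $-\tau/c_*$ and couplings $|X|/\sqrt{c_*}$. Here
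\[
\nu=c_*\mathfrak f\,\mathrm{Law}\big(|X_*|/\sqrt{c_*}\big),\qquad\sqrt{2\pi}\int\zeta\,\dd\nu=\theta .
\]
By Lemma \ref{lem:red}, $\sqrt NF_N(z_1+s/\sqrt N)$ has the same limit. The continuity principle and Theorem \ref{thm:poisson} show that the ranked numbers $\langle v,\psi_k\rangle^2$ converge in law in $\ell^1$ to $\mathbf P(\theta)$. The eigenvalues carrying the nonzero limits are $z_1+O_\P(N^{-1/2})$.

It remains to replace $v$ by $u$. Let $\Pi$ be the spectral projection of $M$ on an interval around $E_*$ whose length tends to zero slowly enough. We have just shown that $\Pi v=v+o_\P(1)$. By Proposition \ref{prop:env}(a), $\|\Pi u\|\to q_*$ and $\langle\Pi u,v\rangle\to q_*$. Hence $\Pi u=q_*v+o_\P(1)$. The spectral measure of $(1-\Pi)u$ has a limit without atoms, so its largest atom tends to zero. Therefore
\[
\max_k\big|\langle u,\psi_k\rangle-q_*\langle v,\psi_k\rangle\big|\to0
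\]
in probability. This proves Theorem \ref{thm:main}. \qed

\section{Conclusion and Future Works}\label{sec:conc}

For the balanced two-community model with fixed $\lambda>1$, we located a window of degrees in which the informative eigenvector breaks up, and identified the pieces with the Brownian fragmentation.

Theorem \ref{thm:poisson} allows a general law of the couplings. We therefore expect the same limit, with a different $\theta_N$, for sparse versions of the hidden community model and the unbalanced model of \cite{LL}. We have not proved this. With more communities several informative states can have the same energy, which leads to a matrix-valued form of \eqref{eq:F}. We do not know whether Proposition \ref{prop:id} has an analogue there.

\begin{appendices}

\section{Spectrum of the graph without hubs}\label{app:A}

Let $H=M-\E M$. We have $\E M=\sqrt d\,\ee\ee^T+\lambda uu^T-(\sqrt d+\lambda)I/N$. Let $m(z)$ be the Stieltjes transform of the semicircle law. Then $m=-1/(z+m)$, $m(E_*)=-1/\lambda$ and $m'(E_*)=1/(\lambda^2-1)$. We work on the event \eqref{eq:hubs}.

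\subsection{A norm bound}

We use two results of \cite{BBK}. Let $\mathcal B$ be the nonbacktracking matrix of a Hermitian matrix $H$ with independent centered entries. Suppose that $\sum_y\E|H_{xy}|^2\le1$, $\E|H_{xy}|^2\le2/N$ and $|H_{xy}|\le1/q$, where $2\le q\le N^{1/13}2^{-1/12}$. Theorem 2.5 there says that the spectral radius of $\mathcal B$ is at least $1+\epsilon$ with probability at most $CN^{3-cq\log(1+\epsilon)}$. Lemma 4.1 there says that, for real $H$ and $t>\max|H_{xy}|$, the matrix
\[
\diag\Big(1+\sum_y\frac{H_{xy}^2}{t^2-H_{xy}^2}\Big)-\Big(\frac{tH_{xy}}{t^2-H_{xy}^2}\Big)_{x,y}
\]
is singular only if $t$ is an eigenvalue of $\mathcal B$.

Take $q=\sqrt d$ and $\epsilon=\delta$. By continuity from $t=\infty$, this matrix is whp positive at $t=1+\delta$. Multiply it by $t$ and expand in $H_{xy}^2$. The errors have absolute row sums $O(d^{-1/2})$. The same argument applies to $-H$, so
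\begin{equation}\label{eq:bethe}
\pm H\le\diag(1+D_x/d+2\delta).
\end{equation}

\subsection{The third eigenvalue}

\begin{lem}\label{lem:third}
Whp the third largest eigenvalue of $M_0$ is at most $E_*-\delta$.
\end{lem}

\begin{proof}
Let $\mathcal U=\{x:D_x>(1+\delta)d\}$, $r_0=\lceil1/\delta\rceil$ and $k_0=\lceil d^{1/4}\rceil$. Let $\Omega$ be the set of vertices within distance $r_0$ of $\mathcal U$.

Suppose a component of $\Omega$ contains $k_0$ vertices of $\mathcal U$. Then some tree with at most $k_0(2r_0+1)\le Cd^{0.35}$ edges contains $k_0$ vertices of $\mathcal U$. Their numbers of neighbors outside the tree are independent. So the expected number of such trees is at most
\[
N(Cd)^{Cd^{0.35}}e^{-ck_0\delta^2d}=o(1).
\]
Whp each component therefore has fewer than $k_0$ vertices of $\mathcal U$, and diameter $O(d^{0.35})$. If such a component had two cycles, it would contain a connected subgraph on $O(d^{0.35})$ vertices with more edges than vertices. The expected number of these is at most $N^{-1+o(1)}$. Hence whp the edges in $\Omega$ can be oriented so that each vertex has at most one parent.

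Put $a_y=1/\delta$ for $y\in\mathcal U$ and $a_y=1/\ell$ otherwise. For an edge from a parent $x$ to a child $y$, use
\[
2|\psi_x\psi_y|/\sqrt d\le a_y\psi_x^2/d+\psi_y^2/a_y .
\]
The total coefficient of $\psi_x^2$ is at most $1/a_x+D_x/(d\ell)+k_0/(\delta d)$. For $x\notin W$ this is at most $\ell+1/\ell+2\delta$, whether or not $x\in\mathcal U$. So
\begin{equation}\label{eq:tree}
\langle|\psi|,M|\psi|\rangle\le(E_*-2\delta)\|\psi\|^2\qquad\text{for $\psi$ supported in }\Omega\setminus W .
\end{equation}

Let $\phi_x=\frac\pi2\min(1,\mathrm{dist}(x,\mathcal U)/r_0)$. For $\psi$ supported in $W^c$, put $\psi'=\psi\cos\phi$ and $\psi''=\psi\sin\phi$. Then
\[
\langle\psi,M\psi\rangle=\langle\psi',M\psi'\rangle+\langle\psi'',M\psi''\rangle+\sum_{x,y}M_{xy}\psi_x\psi_y\big(1-\cos(\phi_x-\phi_y)\big).
\]
The last sum involves only edges in $\Omega$, so it is $O(\delta^2)\|\psi\|^2$ by \eqref{eq:tree}. The vector $\psi'$ satisfies \eqref{eq:tree}, and $\psi''$ vanishes on $\mathcal U$. If $\psi''\perp\ee,u$, then \eqref{eq:bethe} bounds the middle term by $(2+3\delta)\|\psi''\|^2$. These are two linear conditions on $\psi$, and the min--max principle gives the lemma.
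\end{proof}

\subsection{The second eigenvector}

Fix $\epsilon_0\in(0,1)$ with $2+5\epsilon_0<E_*$. Let $L_1=\lfloor(1+\epsilon_0)d\rfloor$ and $\mathcal U_1=\{x:D_x>L_1\}$. Whp at most $e^{-cd}N$ vertices are within distance $r$ of $\mathcal U_1$. Let $M_1,H_1$ be the restrictions of $M,H$ to $\mathcal U_1^c$. By \eqref{eq:bethe}, $\|H\|\le C$ and $\|H_1\|\le2+2\epsilon_0$. So all but two eigenvalues of $M_1$ lie in $[-2-3\epsilon_0,2+3\epsilon_0]$. The largest one exceeds $\sqrt d/2$.

For fixed $j$ and $b,b'\in\{\ee,u\}$, let $\mathrm{sc}_j$ be the $j$th semicircle moment. The moment method gives
\begin{equation}\label{eq:mom}
\langle b,H^jb'\rangle\to\langle b,b'\rangle\,\mathrm{sc}_j,\qquad N^{-1}\mathrm{Tr}\,H^j\to\mathrm{sc}_j,\qquad\E\big(\sqrt N(H^jb)_x\big)^4\le C_j,
\end{equation}
with limits in probability. Indeed, a family of walks of total length $J$ contributes only if every edge is used at least twice. With $n_v$ vertices and $n_e$ edges, the sum over its labelings is $O(N^{n_v-n_e}d^{n_e-J/2})$. This proves the last bound. In the first two moments of the other quantities, it leaves only disjoint trees traversed exactly twice.

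The entries of $H^jb$ are at most $(Cd)^j/\sqrt N$, and $|\mathcal U_1|\le e^{-cd}N$. Hence $\|H_1^jb-H^jb\|\to0$. By \eqref{eq:mom} and the Woodbury formula, for $\mathrm{Im}\,z>0$ both $\langle u,(M-z)^{-1}u\rangle$ and $\langle u,(M_1-z)^{-1}u\rangle$ tend to $m/(1+\lambda m)$. The corresponding measure has one atom, at $E_*$, with mass $q_*^2$. So the second eigenpair $(z^{(1)},v^{(1)})$ of $M_1$ satisfies $z^{(1)}\to E_*$ and $\langle u,v^{(1)}\rangle\to q_*$.

On $\mathcal U_1^c$ the eigenvalue equation reads
\[
(z^{(1)}+o(1)-H_1)v^{(1)}=\sqrt d\,\langle\ee,v^{(1)}\rangle\,\ee+\lambda\langle u,v^{(1)}\rangle\,u .
\]
Taking norms gives $\langle\ee,v^{(1)}\rangle=O(d^{-1/2})$. The Neumann series for $v^{(1)}$ has error $O(e^{-cj})$ after $j$ terms. With $j=r$ this gives the decomposition in Proposition \ref{prop:env}(b) for $v^{(1)}$. With $j$ fixed and \eqref{eq:mom} it gives uniform integrability.

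We now allow the degree threshold in the definition of $M_0$ to be either $L_1$ or $L$. Call the threshold \emph{admissible} if whp the third eigenvalue of $M_0$ is at most $z^{(1)}-2\delta/3$. Clearly $L_1$ is admissible. The rest of the proof applies to any admissible threshold. Applied to $L_1$, it gives $z^{(1)}=E_*+O(1/d)$. Lemma \ref{lem:third} then shows that $L$ is admissible too.

The vector $(M_0-z^{(1)})v^{(1)}$ depends only on the values of $v^{(1)}$ next to $\mathcal U_1$. By the decomposition just proved, its norm is $O(e^{-cr})$. Admissibility yields
\[
|z_0-z^{(1)}|+\|v-v^{(1)}\|=O(e^{-cr}).
\]
This proves (b). It also proves (a), except that so far we have only $z_0\to E_*$ and $\langle\ee,v\rangle=O(d^{-1/2})$.

\subsection{The reduced resolvent}

For $|z-z_0|\le\delta/3$ we have $\|R(z)\|\le C/\delta$. Let $\Pi_r$ project on the vertices at distance more than $r$ from $\mathcal U_1$. Then $M_0^j\Pi_r=M_1^j\Pi_r$ for $j\le r$. Since $R(z)(M_0-z)=1-vv^T$,
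\[
R(z)\Pi_r=-(1-vv^T)\sum_{j<r}z^{-j-1}M_1^j\Pi_r+z^{-r}R(z)M_1^r\Pi_r .
\]
The right side is a sum of three matrices. The first is supported on near pairs. The second has rank at most $3$ and norm at most $N^{o(1)}$. The third has norm $O(e^{-cr})$. The columns omitted by $\Pi_r$ have total squared norm at most $C\delta^{-2}e^{-cd}N$. So the sum of $|R(z)_{yy'}|^2$ over pairs that are not near is at most $Ne^{-cr}$. Cauchy's formula on $|z-z_0|=\delta/3$ now gives both bounds in (c).

By interlacing, $M_0$ has at most $e^{-cd}N$ eigenvalues above $2+3\epsilon_0$. For all but $e^{-cd}N$ vertices $y$, the spectral measure at $y$ thus has mass at most $e^{-cd}$ there. Call these vertices \emph{tame}. For them, $R(z)_{yy}$ and its derivative are bounded on $|z-z_0|\le\delta/4$. By the semicircle law in \eqref{eq:mom} and the rank inequality, the averages of $R_{yy}$ and $(R^2)_{yy}$ tend to $m(E_*)$ and $m'(E_*)$. This proves the first two sentences of (d).

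\section{The cavity equation and its consequences}\label{app:B}

We keep an admissible threshold, and let $z$ and $g$ be as in Proposition \ref{prop:env}. Let $f$ be a smooth function with bounded derivatives of orders $0$ to $3$, equal to $-1/(z+s)$ for $s$ in a fixed neighborhood of $-1/\lambda$. For $a=\pm1$, write $\langle\cdot\rangle_a$ for the average over community $a$. Let $\chi_y$ be auxiliary independent Bernoulli variables with means $(d+\lambda\sqrt d\,a\sigma_y)/N$, and put
\[
S_a=\frac1d\sum_y\chi_yg_y,\qquad X_a=\frac1{\sqrt d}\sum_y\chi_y\varphi_y .
\]
Expectations of these variables are over $\chi$ only. By Appendix \ref{app:A}, $\E S_a\to-1/\lambda$, $\E X_a^2=O(1)$, and $\E|S_a-\E S_a|^j=O(d^{-j/2})$ for $j\le6$.

\begin{lem}\label{lem:cav}
Whp, uniformly in $z$,
\begin{equation}\label{eq:cav}
\langle\Psi(g,\varphi)\rangle_a=\E\Psi\big(f(S_a),-f(S_a)X_a\big)+O(d^{-10})
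\end{equation}
for $\Psi=g,g^2,g^3,g^4,\varphi,g\varphi$, and for all $\Psi=e^{\ii tg}$ with $|t|\le\sqrt N$.
\end{lem}

\begin{proof}
Let $T$ consist of $\lceil d^{100}\rceil$ uniformly chosen vertices from each community. Given the graph, the averages over $T$ approximate the left side of \eqref{eq:cav} within $d^{-10}$ whp. For the six polynomials this is Chebyshev's inequality. For the exponentials it is Hoeffding's inequality on a net of $N^C$ pairs $(z,t)$. By Markov's inequality we also have $\|v|_T\|\le d^CN^{-1/2}$ whp.

Whp no vertex of $T$, and no neighbor of one, exceeds the degree threshold. Deleting $T$ then commutes with deleting the vertices above the threshold. Mark the objects for $\mathcal G-T$ with a prime. Appendix \ref{app:A} applies to $\mathcal G-T$ as well. The restriction of $v$ is an approximate eigenvector of $M_0'$, so $|z_0-z_0'|+\|v-v'\|\le d^CN^{-1/2}$.

We use the identity
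\begin{equation}\label{eq:cauchy}
R(z)=\frac1{2\pi\ii}\oint_{|w-z_0|=\delta/5}\frac{(M_0-w)^{-1}}{w-z}\,\dd w ,
\end{equation}
which holds with the same circle for $R'$ and $M_0'$. On this circle the two resolvents differ by a matrix of rank at most $|T|$ and norm $O(1/\delta)$. Hence $\sum_y|g_y-g_y'|\le d^C$. The right side of \eqref{eq:cav} therefore changes by $O(N^{-1/3})$ if it is formed from $g',\varphi'$.

Now condition on $T$ and $\mathcal G-T$. The vertices $x\in T$ choose their neighbors independently. Let $S_x(w)$ and $X_x$ be the corresponding sums of $R'(w)_{yy}/d$ and $\varphi'_y/\sqrt d$. Whp the following statements hold.
\begin{itemize}
\item There are no edges inside $T$, all neighbors of $T$ are tame, and $|X_x|\le d^C$.
\item We have $S_x(w)=-1/\lambda+o(1)$ on the disc bounded by the circle, by Bernstein's inequality.
\item The endpoints $y,y'$ of any two distinct edges leaving $T$ are not near, and $\rho'_{yy'}\le N^{-1/2}e^{-cr}$, by (c) and Markov's inequality.
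\end{itemize}
Let $B_T$ be the block of $M_0$ from $T$ to its complement. On the circle,
\[
B_T^T(M_0'-w)^{-1}B_T=\diag(S_x(w))+O(N^{-1/2}e^{-cr}),
\]
since the term of $v'$ is $O(d^C/N)$. The Schur complement formula and \eqref{eq:cauchy} give
\[
g_x=f(S_x(z))+O(N^{-1/2}e^{-cr})\qquad(x\in T).
\]
The eigenvalue equation for $v$ gives $(z_0+B_T^TR'(z_0)B_T)v|_T=\langle v,v'\rangle B_T^Tv'$. Hence $\varphi_x=-f(S_x(z))X_x+O(N^{-1/5})$. Both errors are negligible, the first even after multiplication by $t$.

Finally, the pairs $(S_x,X_x)$ are conditionally independent. The same Chebyshev and Hoeffding bounds replace their averages over $T$ by expectations.
\end{proof}

\subsection{Moments}

Take $z=z_0$ and write $m=m(z_0)$. Changing $z$ by $N^{-1/4}$ affects none of the following estimates. By \eqref{eq:cav}, $g$ has variance $O(1/d)$ and fourth central moment $O(d^{-2})$ on each community. Therefore $\Var S_a=(m^2+o(1))/d$. Since $f'(m)=m^2$ and $f''(m)=2m^3$, the variance of $g$ is $(m^6+o(1))/d$, and
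\[
\langle g\rangle_a=f(\E S_a)+m^5/d+o(1/d).
\]
We have $\E S_+-\E S_-=\lambda d^{-1/2}(\langle g\rangle_+-\langle g\rangle_-)$. So the two community means differ by $o(1/d)$, and their average $g_0$ satisfies
\begin{equation}\label{eq:g0}
g_0=f(g_0)+m^5/d+o(1/d).
\end{equation}

Put $q=\langle u,v\rangle$ and $q'=\langle\ee,v\rangle$. Then $\E X_a=\sqrt d\,q'+a\lambda q$, and
\[
\Cov(S_a,X_a)=\frac1{N\sqrt d}\sum_yg_y\varphi_y+\frac{a\lambda mq}d+o(1/d).
\]
The first term does not depend on $a$, and it is $O(1/d)$ by the Cauchy--Schwarz inequality. The joint cumulant of $S_a,S_a,X_a$ is $O(d^{-3/2})$. Taylor expansion in \eqref{eq:cav} thus gives
\[
q'+aq=-g_0\,\E X_a-m^2\Cov(S_a,X_a)+o(1/d).
\]
The part even in $a$ shows that $\sqrt d\,q'\to0$. The odd part shows that $1=-\lambda(g_0+m^3/d)+o(1/d)$, that is, $g_0=\bar g+o(1/d)$. Solving \eqref{eq:g0} for $z_0$ yields
\[
z_0=-g_0-\frac1{g_0-m^5/d}+o(1/d)=E_*+\frac1{\lambda d}+o(1/d).
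\]
Finally, $\Cov(f(S_a),X_a)$ and $\|f(S_a)-\E f(S_a)\|_{L^4}^2$ are both $O(1/d)$. Hence so is $\Cov(f(S_a),f(S_a)X_a)$. This completes the proof of (a) and (d).

\subsection{Fourier decay}

We first show that
\begin{equation}\label{eq:low}
|\hat\pi(t)|\le e^{-ct^2/d}+C\delta\qquad(0\le t\le d^{0.9})
\end{equation}
for every $\pi$ as in (e). Linearizing $f$ at $\E S_a$ changes $\E e^{\ii tf(S_a)}$ by $O(t/d)$. For $|s|\le d^{0.9}$, the product formula for the Bernoulli sum gives $|\E e^{\ii sS_a}|\le e^{-cs^2/d}$, because most $g_y$ are close to $-1/\lambda$. Together with \eqref{eq:cav} this proves \eqref{eq:low}.

Every characteristic function satisfies $1-|\hat\pi(jt)|^2\le j^2(1-|\hat\pi(t)|^2)$ for integers $j$. By \eqref{eq:low}, $|\hat\pi|\le1/2$ on $[C\sqrt d,d^{0.9}]$. This gives the first bound of (e) for $t\le d^{0.9}$. Once the second bound is known on $[d^{1.1},2d^{1.1}]$, the same inequality extends the first bound to $t\le d^{1.1}$. For larger $t$ the first bound follows from the second.

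It remains to prove the second bound. Let $\eta$ be a smooth cutoff equal to $1$ near $-1/\lambda$, such that $2c_0\le f'\le1-c_0$ on its support. The Fourier transform of $\eta e^{\ii tf}$ is bounded. Outside $[c_0t,t]$ it is $O((t+|s|)^{-2})$, by integration by parts.

Up to an error $O(d^2/N)$ in total variation, $dS_a$ is a sum of a random number of independent values $g_y$. Their law $\pi_a$ is a mixture of the two community laws. Except with probability $O(d^{-10})$, there are at least $d/2$ summands and $\eta(S_a)=1$. Fourier inversion and \eqref{eq:cav} therefore give
\begin{equation}\label{eq:boot}
|\langle e^{\ii tg}\rangle_a|\le\frac Cd+Ct\sup_{c_0t/d\le s\le t/d}|\hat\pi_a(s)|^{d/2}\qquad(d\le t\le\sqrt N).
\end{equation}

We apply this in three ranges.
\begin{itemize}
\item For $d^{1.1}\le t\le d^{1.9}$, the first bound of (e) is already known at $s$. The last term of \eqref{eq:boot} is at most $d^Ce^{-cd^{0.2}}$.
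\item The first bound is now known up to $d^{1.9}$, so the same argument covers $t\le d^{2.9}$.
\item For larger $t$ we argue by induction, extending the range by a factor $d$ at each step. Here $s\ge d^{1.1}$, so the last term is at most $C\sqrt N(C\delta)^{d/2}=o(1/d)$.
\end{itemize}
Each step gives $|\langle e^{\ii tg}\rangle_a|\le C/d$ with the same constant. Hence $|\hat\pi(t)|\le C\delta$ on $[d^{1.1},\sqrt N]$. This proves (e) and completes the proof of Proposition \ref{prop:env}. \qed

\end{appendices}

\begin{thebibliography}{99}

\bibitem{AW} M.~Aizenman and S.~Warzel. On the ubiquity of the Cauchy distribution in spectral problems. \emph{Probability Theory and Related Fields}, 163, 2015.

\bibitem{AP} D.~Aldous and J.~Pitman. The standard additive coalescent. \emph{The Annals of Probability}, 26(4):1703--1726, 1998.

\bibitem{ADK1} J.~Alt, R.~Ducatez, and A.~Knowles. Extremal eigenvalues of critical Erd\H os--R\'enyi graphs. \emph{The Annals of Probability}, 49(3):1347--1401, 2021.

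\bibitem{ADK2} J.~Alt, R.~Ducatez, and A.~Knowles. Localized phase for the Erd\H os--R\'enyi graph. \emph{Communications in Mathematical Physics}, 405, 2024. arXiv:2305.16294.

\bibitem{AF} K.~Aomoto and P.~J. Forrester. On a Jacobian identity associated with real hyperplane arrangements. \emph{Compositio Mathematica}, 121, 2000.

\bibitem{BBP} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{The Annals of Probability}, 33(5):1643--1697, 2005.

\bibitem{BWZ} Z.~Bao, D.~Wang, and Y.~Zhu. Eigenvector distribution of random matrices under critical finite-rank deformations. arXiv:2605.30779, 2026.

\bibitem{BBK} F.~Benaych-Georges, C.~Bordenave, and A.~Knowles. Spectral radii of sparse random matrices. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 56(3), 2020. Statements are quoted from arXiv:1704.02945.

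\bibitem{BN} F.~Benaych-Georges and R.~R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Advances in Mathematics}, 227(1):494--521, 2011.

\bibitem{DFW} I.~Dumitriu, JD Flynn, and Z.~Wang. BBP phase transition for a doubly sparse deformed model. arXiv:2603.04832, 2026.

\bibitem{Fr} K.~O. Friedrichs. On the perturbation of continuous spectra. \emph{Communications on Pure and Applied Mathematics}, 1, 1948.

\bibitem{GH} P.~Griffiths and J.~Harris. \emph{Principles of Algebraic Geometry}. Wiley, 1978.

\bibitem{HLY} Y.~Han, J.~O. Lee, and W.~Yang. Spectral properties and weak detection in stochastic block models. arXiv:2309.08183, 2023.

\bibitem{KMM} F.~Krzakala, C.~Moore, E.~Mossel, J.~Neeman, A.~Sly, L.~Zdeborov\'a, and P.~Zhang. Spectral redemption: clustering sparse networks. arXiv:1306.5550, 2013.

\bibitem{LL} S.~M. Lee and J.~O. Lee. Phase transition in the generalized stochastic block model. arXiv:2206.09566, 2022.

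\bibitem{Tar} M.~Tarzia. Fully localized and partially delocalized states in the tails of Erd\H os--R\'enyi graphs in the critical regime. arXiv:2112.11560, 2021.

\bibitem{TY} K.~Tikhomirov and P.~Youssef. Outliers in spectrum of sparse Wigner matrices. arXiv:1904.07985, 2019.

\end{thebibliography}
\end{document}
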